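\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\mP}{\mathbb{P}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\hT}{\widehat{\mathcal{T}}}
\newcommand{\mhat}{\widehat{m}}
\newcommand{\phat}{\widehat{\pi}_1}

\begin{document}

\begin{center}
{\Large\bf The Power of Regression Two-Sample Tests via Leave-One-Out}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Two distributions can be compared by regressing the sample label on the observation. Kim, Lee and Lei showed that the resulting permutation test detects alternatives on the scale of the mean integrated square error of the regression estimator, provided that the critical value is of the same order. We give a simpler proof of this theorem. Deleting one held-out point at a time bounds the lower tail of the test statistic by a single expectation, with no concentration step and no distinction between i.i.d.\ and separate sampling. The constants are explicit and valid at every sample size. A short change of measure handles error rates faster than $n^{-1}$, which the theorem allows but its original proof does not reach. We also treat linear smoothers and local tests, and show that under separate sampling they still need the condition on the critical value.
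\end{abstract}

\section{Introduction}

Suppose that we have samples from two distributions $P_0$ and $P_1$ on $\mathbb{R}^D$ and want to decide whether $P_0=P_1$. Attach to each observation $X$ a label $Y\in\{0,1\}$ recording where it came from. The two distributions agree exactly when the regression function $m(x)=\mP(Y=1\mid X=x)$ is constant. The \emph{regression test} of \citet{kim2019} fits $m$ by any method, measures how far the fit is from a constant, and calibrates this distance by permuting the labels.

Their main theorem (Theorem~3.3 of that paper) turns an estimation guarantee into a testing guarantee. If the mean integrated square error (MISE) of the fit and the permutation critical value are both of order $\delta_n$, then the test has power against all alternatives whose squared distance $\Delta$ from the null is a large enough multiple of $\delta_n$.

Our aim is to prove this theorem as directly as possible. For the sample-splitting statistic $\hT$, we show that
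\begin{equation}\label{eq:intro}
\Delta\cdot\mP(\hT\le t)\ \le\ 3t+3\,\mathrm{MISE}+2/n\qquad\text{for all }t\ge0 .
\end{equation}
The derivation takes two displays. When $\delta_n\ge n^{-1}$, the power guarantee follows by taking $t$ proportional to $\delta_n$.

\subsection{Motivating Example}

The idea is already visible for a sum $B=B_1+\cdots+B_n$ of independent Bernoulli($p$) variables. To see that $B$ is rarely much smaller than $np$, one usually shows that it concentrates around $np$. Observe instead that the event $\{B-B_i\le k\}$ contains $\{B\le k\}$ and is independent of $B_i$. Hence
\[
np\,\mP(B\le k)\ \le\ \mE\sum_{i=1}^n B_i\,I(B-B_i\le k)\ =\ \mE\big[B\,I(B\le k+1)\big]\ \le\ k+1 .
\]
For the regression test, we define the leave-one-out events through the \emph{fitted} function and weight them by the \emph{true} one. The estimation error and the randomness of the held-out points are then absorbed by the same expectation.

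\subsection{Related Work}

The closest argument is the original one \citep[Appendix~A.3]{kim2019}, and we know of no other for a general estimator. It bounds $\hT$ from below on the intersection of four events. One concerns the critical value. Two concern the estimation errors and are controlled by Markov's inequality. The remaining one says that the held-out average of the squared signal is close to $\Delta$, and is controlled by Chebyshev's inequality and a fourth moment bound. These estimates are then redone for separate sampling. We keep the event for the critical value and the elementary bound on the square of a sum. The other three events disappear, along with their tail bounds, their auxiliary constants and the second pass.

\citet[Theorem~2]{dalmasso2020} give the result for linear smoothers with $\delta_n\ge n^{-1}$. Replacing a random critical value by a deterministic bound is the approach of \citet{fromont2013}. It was developed by \citet{kim2022} into a general power criterion, which requires the variances of the statistic and of its permuted version.

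The devices we use have been known for a long time in other settings. Removing a summand to gain independence is the basic step of the Stein--Chen method \citep{chen1975}. Paying $O(1/n)$ for one unseen bounded term, in place of a concentration inequality, is also the mechanism of conformal risk control \citep{angelopoulos2022}. Our treatment of fast rates is an instance of the constrained risk inequality of \citet{brown1996}; see also \citet{duchi2018}. The contribution here is inequality \eqref{eq:intro} and the proof built on it. None of these works is used as a black box.

\subsection{Overview of this paper}

Section~\ref{sec:framework} sets up the test and the sampling schemes. Section~\ref{sec:global} states the leave-one-out inequality and the main theorem, followed by a corollary and two examples concerning the hypotheses. Section~\ref{sec:local} gives the local version, and Section~\ref{sec:conclusions} concludes. Proofs are collected in Appendix~\ref{sec:proofs}. The entire proof of the main theorem is in Appendices~\ref{pf:loo} and~\ref{pf:main}.

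\paragraph{Notation.} The class probabilities $\pi_1\in(0,1)$ and $\pi_0=1-\pi_1$ are fixed constants, as in \citet{kim2019}. We put $P_X=\pi_0P_0+\pi_1P_1$, so that
\begin{equation}\label{eq:densities}
dP_1/dP_X=m/\pi_1,\qquad dP_0/dP_X=(1-m)/\pi_0 .
\end{equation}
We write $\|\cdot\|$ for the norm of $L^2(P_X)$ and $I(A)$ for the indicator of $A$.

\section{Framework}\label{sec:framework}

\subsection{Metric and Test Statistic}

The distance from the null is $\Delta=\|m-\pi_1\|^2$. The data $(X_1,Y_1),\ldots,(X_{2n},Y_{2n})$ are split in half. The first $n$ pairs form the \emph{training sample}, from which we compute a regression estimator $\mhat$ and the mean label $\phat$. Any auxiliary randomness in $\mhat$ is counted as part of the training sample. The statistic is
\[
\hT=\frac1n\sum_{i=n+1}^{2n}\{\mhat(X_i)-\phat\}^2 .
\]
For a permutation $\eta$ of $\{1,\ldots,n\}$, let $\hT_\eta$ be the statistic recomputed with training labels $Y_{\eta_1},\ldots,Y_{\eta_n}$. The critical value $t_\alpha$ is the smallest $t$ that is exceeded by at most $\alpha\, n!$ of the values $\hT_\eta$. The test rejects when $\hT>t_\alpha$.

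\subsection{Sampling Schemes}

\begin{itemize}
\item \textbf{i.i.d.\ sampling.} The $2n$ pairs are independent, with $Y_i\sim\mathrm{Bernoulli}(\pi_1)$ and $X_i\mid Y_i\sim P_{Y_i}$.
\item \textbf{Separate sampling.} Each half consists of exactly $n\pi_0$ draws from $P_0$ and $n\pi_1$ draws from $P_1$. All draws are independent, and each half is put in random order.
\end{itemize}
Neither $\hT$ nor $t_\alpha$ depends on the order of the held-out points, so under separate sampling we may list those points class by class. Both schemes then have the following three properties.
\begin{enumerate}
\item[(S1)] The training sample and $X_{n+1},\ldots,X_{2n}$ are mutually independent.
\item[(S2)] The average of the laws of $X_{n+1},\ldots,X_{2n}$ is $P_X$.
\item[(S3)] $\mE(\phat-\pi_1)^2\le 1/(4n)$. Under separate sampling, in fact, $\phat=\pi_1$.
\end{enumerate}

\section{Global Two-Sample Tests via Leave-One-Out}\label{sec:global}

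\subsection{From the MISE to the Testing Error}

We begin with inequality \eqref{eq:intro}, which assumes nothing about the estimator.

\begin{proposition}\label{prop:loo}
Under either sampling scheme, for every $n$ and every $t\ge0$,
\[
\Delta\cdot\mP(\hT\le t)\ \le\ 3t+3\,\mE\|\mhat-m\|^2+2/n .
\]
\end{proposition}

Now let $\mM$ be a class of $[0,1]$-valued functions that includes the constants. Fix $\alpha\in(0,1)$ and $\beta\in(0,1-\alpha)$. Let $C_0,C_0'>0$ be constants and $\delta_n>0$ a sequence, with $\delta_n\ge n^{-1}$ in the case of i.i.d.\ sampling. The hypotheses of \citet{kim2019} are that, whenever $m\in\mM$,
\begin{align}
\mE\|\mhat-m\|^2&\le C_0\delta_n, \label{eq:mise}\\
\mP(t_\alpha<C_0'\delta_n)&\ge 1-\beta/2. \label{eq:crit}
\end{align}
Here is their theorem, with explicit constants and no lower bound on $n$.

\begin{theorem}[\citealp{kim2019}, Theorem~3.3]\label{thm:main}
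Under either sampling scheme, assume \eqref{eq:mise} and \eqref{eq:crit}. There is a constant $C_1$ such that, for every $n$,
\begin{itemize}
\item Type I error: $\mP(\hT>t_\alpha)\le\alpha$ whenever $P_0=P_1$;
\item Type II error: $\mP(\hT\le t_\alpha)\le\beta$ whenever $m\in\mM$ and $\Delta\ge C_1\delta_n$.
\end{itemize}
If $\delta_n\ge n^{-1}$, then under either scheme one may take
\begin{equation}\label{eq:C1}
C_1=\{6(C_0+C_0')+4\}/\beta .
\end{equation}
Under separate sampling with arbitrary $\delta_n$, one may take
\begin{equation}\label{eq:C1fast}
C_1=\max\big\{12(C_0+C_0')/\beta,\ \ 4C_0\,e^{8/(\beta\pi_0\pi_1)}\big\}.
\end{equation}
\end{theorem}

\begin{remark}
Three points of comparison with the original deserve mention.
\begin{enumerate}
\item[(i)] Condition \eqref{eq:crit} is printed there with a supremum over $\mM$, but it is described and used as a bound for every member of $\mM$. Example~\ref{ex:smoother} shows that the uniform reading is needed.
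\item[(ii)] The original statement allows $n\delta_n\to0$ under separate sampling, but its proof needs the term $4/(C_1n\delta_n)$ to be small. The last step of Appendix~\ref{pf:main} serves only to cover this remaining range. There $C_1$ involves the fixed constant $\pi_1$, and Example~\ref{ex:pi} shows that some dependence on $\pi_1$ is unavoidable.
\item[(iii)] We have not optimized the constants, which the original statement leaves unspecified. In \eqref{eq:C1}, $C_0'$ is divided by $\beta$, a factor that the original argument avoids.
\end{enumerate}
\end{remark}

A \emph{linear smoother} is an estimator $\mhat(x)=\sum_{i=1}^n w_i(x)Y_i$ whose weights are nonnegative, sum to one, and depend on the data only through $X_1,\ldots,X_n$. For such estimators we recover the i.i.d.\ case of Corollary~3.1 of \citet{kim2019}.

\begin{corollary}\label{cor:smoother}
Under i.i.d.\ sampling, a linear smoother that satisfies \eqref{eq:mise} also satisfies \eqref{eq:crit} with $C_0'=2C_0/(\alpha\beta)$. Hence Theorem~\ref{thm:main} applies to it.
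\end{corollary}

\subsection{Examples}

The following examples play no part in the proof of Theorem~\ref{thm:main}. They explain the form in which we have stated the results. Both use separate sampling.

\begin{example}[The critical value]\label{ex:smoother}
Let $\pi_1=1/2$ and $X\in\{0,1\}$, and let $\mM$ consist of the constants and $m^*(x)=x$. There is a linear smoother whose mean square error is at most $n^{-1/2}/4$ at both points and for all $m\in\mM$, but whose test never rejects under $m^*$, where $\Delta=1/4$. Moreover, $t_\alpha=0$ with probability at least $1-n^{-1/2}$ under every null.
\end{example}

Thus \eqref{eq:crit} cannot be dropped, nor required for just one member of $\mM$. In particular, Corollary~3.1 of \citet{kim2019}, which is stated for both schemes without this condition, needs an additional hypothesis under separate sampling.

\begin{example}[The class probability]\label{ex:pi}
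For every sufficiently large integer $k$, there is a problem with $\pi_1=k^{-2}$ that satisfies \eqref{eq:mise} and \eqref{eq:crit} with $C_0=C_0'=2$ and $\delta_n\to0$, and in which, at $n=k^3$, some alternative with $\Delta\ge k\delta_n/2$ has type II error at least $1/4$.
\end{example}

\section{Local Two-Sample Tests}\label{sec:local}

At a fixed point $x$, the local test uses $\hT(x)=\{\mhat(x)-\phat\}^2$ and its permutation critical value, again denoted by $t_\alpha$. There is no held-out sample, so nothing has to be deleted and the argument reduces to one line. As before, $\delta_n\ge n^{-1}$ is assumed only for i.i.d.\ sampling.

\begin{theorem}\label{thm:local}
Suppose that $\mE\{\mhat(x)-m(x)\}^2\le C_0\delta_n$ and that \eqref{eq:crit} holds for the local critical value, whenever $m\in\mM$. With $C_1$ as in \eqref{eq:C1}, under either sampling scheme,
\begin{itemize}
\item Type I error: $\mP(\hT(x)>t_\alpha)\le\alpha$ whenever $P_0=P_1$;
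\item Type II error: $\mP(\hT(x)\le t_\alpha)\le\beta$ whenever $m\in\mM$ and $\{m(x)-\pi_1\}^2\ge C_1\delta_n$.
\end{itemize}
For a linear smoother under i.i.d.\ sampling, \eqref{eq:crit} is automatic with $C_0'=2C_0/(\alpha\beta)$.
\end{theorem}

This contains the i.i.d.\ case of Theorem~4.1 of \citet{kim2019}, together with their Remark~4.1. Example~\ref{ex:smoother} applies equally to $\hT(x)$, so \eqref{eq:crit} cannot be omitted under separate sampling here either.

\section{Conclusions}\label{sec:conclusions}

The link between estimation error and power does not require the held-out average to concentrate. It follows from the independence of the held-out points and the fact that each carries at most one unit of squared signal. Identical distributions are never used, which is why one calculation serves both sampling schemes. The schemes do differ in how the critical value behaves, and it would be useful to know which smoothers satisfy \eqref{eq:crit} under separate sampling.

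\begin{thebibliography}{99}

\bibitem[Angelopoulos et~al.(2022)]{angelopoulos2022}
Angelopoulos, A.~N., Bates, S., Fisch, A., Lei, L., and Schuster, T. (2022).
Conformal risk control. arXiv:2208.02814.

\bibitem[Brown and Low(1996)]{brown1996}
Brown, L.~D. and Low, M.~G. (1996).
A constrained risk inequality with applications to nonparametric functional estimation.
\emph{The Annals of Statistics}, 24:2524--2535.

\bibitem[Chen(1975)]{chen1975}
Chen, L.~H.~Y. (1975).
Poisson approximation for dependent trials.
\emph{The Annals of Probability}, 3:534--545.

\bibitem[Dalmasso et~al.(2020)]{dalmasso2020}
Dalmasso, N., Lee, A.~B., Izbicki, R., Pospisil, T., Kim, I., and Lin, C.-A. (2020).
Validation of approximate likelihood and emulator models for computationally intensive simulations.
In \emph{AISTATS}. arXiv:1905.11505.

\bibitem[Duchi and Ruan(2018)]{duchi2018}
Duchi, J.~C. and Ruan, F. (2018).
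A constrained risk inequality for general losses. arXiv:1804.08116.

\bibitem[Fromont et~al.(2013)]{fromont2013}
Fromont, M., Laurent, B., and Reynaud-Bouret, P. (2013).
The two-sample problem for Poisson processes: Adaptive tests with a nonasymptotic wild bootstrap approach.
\emph{The Annals of Statistics}, 41:1431--1461.

\bibitem[Hoeffding(1952)]{hoeffding1952}
Hoeffding, W. (1952).
The large-sample power of tests based on permutations of observations.
\emph{The Annals of Mathematical Statistics}, 23:169--192.

\bibitem[Hoeffding(1963)]{hoeffding1963}
Hoeffding, W. (1963).
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30.

\bibitem[Kim et~al.(2022)]{kim2022}
Kim, I., Balakrishnan, S., and Wasserman, L. (2022).
Minimax optimality of permutation tests.
\emph{The Annals of Statistics}, 50:225--251. arXiv:2003.13208.

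\bibitem[Kim et~al.(2019)]{kim2019}
Kim, I., Lee, A.~B., and Lei, J. (2019).
Global and local two-sample tests via regression.
\emph{Electronic Journal of Statistics}, 13:5253--5305. Numbering follows arXiv:1812.08927.

\end{thebibliography}

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:loo}}\label{pf:loo}

\begin{proof}
Put $g=m-\pi_1$ and $\widehat g=\mhat-\phat$, and let all indices run over $n+1,\ldots,2n$. The event $A_i=\{\sum_{j\ne i}\widehat g(X_j)^2\le nt\}$ contains $\{\hT\le t\}$, and by (S1) it is independent of $X_i$. Together with (S2), this gives
\[
n\Delta\,\mP(\hT\le t)\ \le\ \sum_i\mE[g(X_i)^2]\,\mP(A_i)\ =\ \mE\sum_i g(X_i)^2I(A_i).
\]
Suppose that some $A_k$ occurs. Bound the $k$th term of the last sum by $1$, and the other terms using $g^2\le3\widehat g^{\,2}+3(\mhat-m)^2+3(\phat-\pi_1)^2$. Then
\[
\sum_i g(X_i)^2I(A_i)\ \le\ 1+3nt+3\sum_i\{\mhat(X_i)-m(X_i)\}^2+3n(\phat-\pi_1)^2 .
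\]
If no $A_k$ occurs, this holds because the left side is zero. By (S1)--(S3), the right side has expectation at most $2+3nt+3n\,\mE\|\mhat-m\|^2$. Divide by $n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

\begin{proof}
\textbf{$\bullet$ Type I error.} This is the classical argument \citep{hoeffding1952}. If $P_0=P_1$, permuting the training labels changes neither the law of the data nor the value of $t_\alpha$. Hence $\mP(\hT>t_\alpha)=\mE\big[\frac1{n!}\sum_\eta I(\hT_\eta>t_\alpha)\big]\le\alpha$.

\medskip\noindent
\textbf{$\bullet$ Type II error.} Let $m\in\mM$ and $\Delta\ge C_1\delta_n$. By \eqref{eq:crit}, Proposition~\ref{prop:loo} and \eqref{eq:mise},
\begin{equation}\label{eq:typeII}
\mP(\hT\le t_\alpha)\ \le\ \frac\beta2+\mP(\hT\le C_0'\delta_n)\ \le\ \frac\beta2+\frac{3(C_0+C_0')}{C_1}+\frac{2}{n\Delta}.
\end{equation}
If $\delta_n\ge n^{-1}$, then $n\Delta\ge C_1$, and the choice \eqref{eq:C1} makes the right side at most $\beta$. This settles both sampling schemes when $\delta_n\ge n^{-1}$.

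\medskip\noindent
\textbf{$\bullet$ Separate sampling with arbitrary $\delta_n$.} With $C_1$ as in \eqref{eq:C1fast}, the middle term on the right of \eqref{eq:typeII} is at most $\beta/4$. It therefore suffices to show that $n\Delta\ge8/\beta$.

Let $\mE_0$ refer to the null in which both classes have law $P_X$. Its regression function is the constant $\pi_1\in\mM$. Let $L$ be the likelihood ratio of the training sample under $(P_0,P_1)$ relative to this null. Given the labels, $L$ is a product of the densities \eqref{eq:densities} evaluated at independent points, and $\int(dP_y/dP_X)^2\,dP_X=1+\Delta/\pi_y^2$ for $y=0,1$. Thus
\[
\mE_0L^2=(1+\Delta/\pi_0^2)^{n\pi_0}(1+\Delta/\pi_1^2)^{n\pi_1}\le e^{n\Delta/(\pi_0\pi_1)} .
\]
By the triangle inequality, the Cauchy--Schwarz inequality, and \eqref{eq:mise} under both laws,
\[
\sqrt{C_1\delta_n}\ \le\ \|m-\pi_1\|\ \le\ \mE\|\mhat-m\|+\mE_0\big[L\,\|\mhat-\pi_1\|\big]\ \le\ 2\sqrt{C_0\delta_n\,e^{n\Delta/(\pi_0\pi_1)}} .
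\]
Hence $n\Delta\ge\pi_0\pi_1\log\{C_1/(4C_0)\}\ge8/\beta$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:smoother}}\label{pf:smoother}

\begin{proof}
We follow the comparison with fair coin labels in \citet[Appendix~A.4]{kim2019}. Fix the data and let $\eta$ be uniform. The labels $Y_{\eta_i}$ have mean $\phat$ and variance at most $1/4$. They are exchangeable with a constant sum, so their covariances are nonpositive. Since the weights are nonnegative and sum to one,
\[
\mE_\eta\Big\{\sum_{i=1}^n w_i(x)Y_{\eta_i}-\phat\Big\}^2\le v(x):=\frac14\sum_{i=1}^n w_i(x)^2 .
\]
Now $v(x)$ is also the mean square error at $x$, given $X_1,\ldots,X_n$, in the i.i.d.\ model with the same $P_X$ and $m\equiv1/2$. The covariates have the same joint law in the two models, so \eqref{eq:mise} gives $\mE\int v\,dP_X\le C_0\delta_n$. At least a fraction $\alpha$ of the values $\hT_\eta$ are at least $t_\alpha$. Therefore
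\[
\alpha\,\mE t_\alpha\le\mE\,\mE_\eta\hT_\eta\le\mE\int v\,dP_X\le C_0\delta_n ,
\]
and Markov's inequality yields \eqref{eq:crit}.
\end{proof}

\subsection{Proof of Example~\ref{ex:smoother}}

\begin{proof}
Call the training sample \emph{balanced} if exactly $n/2$ of its covariates equal $1$. In that case let $\mhat(x)$ be the label of the first training point equal to $x$. Otherwise let $\mhat\equiv\phat=1/2$. This is a linear smoother.

Under a null, the covariates are i.i.d.\ Bernoulli variables, so the sample is balanced with probability at most $\binom{n}{n/2}2^{-n}\le n^{-1/2}$. On that event the squared error is $1/4$. Off it, the squared error and $t_\alpha$ are both zero.

Under $m^*$ we have $X_i=Y_i$, so the sample is always balanced and $\mhat=m^*$. However, the fit takes values in $\{0,1\}$ after every permutation of the labels. All permuted statistics, global or local, therefore equal $1/4$, and the test never rejects.
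\end{proof}

\subsection{Proof of Example~\ref{ex:pi}}

\begin{proof}
Let $X$ take three values $a,b,c$. Let $\mM$ consist of the constants and the function $m^*$ with values $0,2\pi_1,1$ at $a,b,c$. Let $E$ be the event that at least $n/4$ training points equal $a$ and that all training points equal to $a$ have label $0$.

If the labels are arranged at random, as under a null or a uniform permutation, then $E$ has probability at most $(3/4)^{n\pi_1}$ given the covariates. Under $m^*$, every point at $a$ has label $0$, and $\int m^*dP_X=\pi_1$ forces $P_X(a)\ge1/2$. A sum of $n$ independent indicators falls $n/4$ below its mean with probability at most $e^{-n/8}$ \citep{hoeffding1963}. Hence $\mP(E^c)\le e^{-n/8}$ under $m^*$. Put $\epsilon_n=\max\{(3/4)^{n\pi_1},e^{-n/8}\}$.

Let $\mhat=m^*$ on $E$. For $n\ne k^3$, let $\mhat\equiv\pi_1$ off $E$ and $\delta_n=\epsilon_n/\alpha$. The MISE is then at most $\epsilon_n$, and $t_\alpha=0$ unless $\delta_n>1\ge t_\alpha$. For $n=k^3$, let $\mhat\equiv2\pi_1$ off $E$ and $\delta_n=\pi_1^2=k^{-4}$. Here $n\pi_1=k$, so $\epsilon_n\le\min\{\alpha,\pi_1^2\}$ for large $k$. The MISE is then at most $2\pi_1^2$, and $t_\alpha\le\pi_1^2$. Thus \eqref{eq:mise} and \eqref{eq:crit} hold at every sample size with $C_0=C_0'=2$.

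At $n=k^3$, take $m^*$ with $P_X(c)=k^{-3}$ and $P_X(b)=(1-1/k)/2$. Then $\int m^*dP_X=\pi_1$ and $\Delta\ge(1-\pi_1)^2k^{-3}\ge k\delta_n/2$. Since $P_0(c)=0$ and $P_1(c)=1/k$, the held-out sample avoids $c$ with probability $(1-1/k)^k\ge1/4$. Both possible fits differ from $\pi_1$ by exactly $\pi_1$ at $a$ and at $b$. On that event, therefore, $\hT_\eta=\pi_1^2$ for all $\eta$, and the test does not reject.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}

\begin{proof}
The type I error is bounded as in Appendix~\ref{pf:main}. For the type II error, take $t=C_0'\delta_n$ in
\[
\{m(x)-\pi_1\}^2\,I(\hT(x)\le t)\ \le\ 3t+3\{\mhat(x)-m(x)\}^2+3(\phat-\pi_1)^2 .
\]
By (S3), the last term has expectation at most $\delta_n$ under either scheme. Hence $\mP(\hT(x)\le t)\le\{3(C_0+C_0')+1\}/C_1\le\beta/2$, and \eqref{eq:crit} gives the claim. For a linear smoother under i.i.d.\ sampling, the calculation of Appendix~\ref{pf:smoother} at the point $x$ gives $\alpha\,\mE t_\alpha\le\mE v(x)\le C_0\delta_n$, and \eqref{eq:crit} follows by Markov's inequality.
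\end{proof}

\end{document}
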